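# CONDITIONING OF INTERACTING GAUSSIAN PRIMITIVES UNDER CENTER-WEIGHTED $k$-SPACE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian primitive fitted to $k$-space data can be parameterized by its peak amplitude (APG) or by its integral (IPG). Li et al. (2026) proved that, for one isotropic primitive, IPG has the smaller condition number after optimal diagonal scaling. However, a reconstruction uses many anisotropic primitives, and center-weighted sampling couples them over long distances.

We analyze the full Gauss–Newton matrix of $N$ primitives in principal-axis coordinates, for one coil and a continuous sampling density $\|k\|^{-p}$, $0<p\le2$. The scales are bounded, and the centers are separated by a sufficiently large distance that does not depend on $N$. (i) For real weights and centers in a region of diameter $O(N^{1/3})$, IPG is within a factor $1+O(N^{-p/6})$ of the best of all per-primitive parameterizations. (ii) For isotropic primitives with a common scale and real weights, both condition numbers have a closed form, up to a relative error bounded by a constant over the separation. (iii) For radial sampling, IPG improves on APG by a factor of at least 4 for every $N$, with anisotropic covariances and complex weights allowed, and by at least 10 without a band limit.

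For radial sampling and real weights, the guaranteed factor tends to 41 as both the separation and the total interaction grow. This constant is sharp. The corresponding single-primitive factor is 13.9.

## 1 INTRODUCTION

### 1.1 Fitting Gaussian Primitives in $k$-space

A Gaussian representation of an MR image has the spectrum

$$\widehat\rho(k)=\sum_{n=1}^N w_n\,e^{-i2\pi k^\top\mu_n}\,e^{-2\pi^2k^\top\Sigma_nk},\qquad k\in\mathbb R^3. \tag{1}$$

The weight $w_n\in\mathbb C\setminus\{0\}$ is the integral of primitive $n$, $\mu_n$ is its center and $\Sigma_n$ its covariance. IPG trains $w_n$, whereas APG trains the peak value $w_n/\big((2\pi)^{3/2}|\Sigma_n|^{1/2}\big)$.

First-order methods commonly give each parameter its own step size. Parameterizations are therefore compared through $\kappa^\star$, the least condition number of the Gauss–Newton matrix under diagonal scaling.

### 1.2 Conditioning and Related Work

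The closest work is Li et al. (2026, Propositions 1–3). For one isotropic primitive they obtain

$$\kappa^\star=\Big(|t_\delta|+\sqrt{1+t_\delta^2}\Big)^2,\qquad t_\delta=\frac{\delta-m}{\sqrt V}, \tag{2}$$

with $\delta=0$ for IPG and $\delta=3$ for APG. Here $m$ and $V$ are the mean and variance of $(2\pi\sigma\|k\|)^2$ under the sampling density weighted by the squared spectral envelope. For radial sampling without a band limit, (2) gives $3.7$ and $52.0$. Their upper bound for several primitives then requires a normalized coupling below $0.42$ for IPG and $0.04$ for APG. They note that this coupling can be large, and regard it as affecting the two parameterizations equally. They give no comparison away from isotropy.

Fourier systems with separated nodes have been studied through kernel decay and packing (Kunis & Potts, 2007) and through majorants and minorants (Gabet et al., 2026). We use both ideas. Gabet et al. bound weighted Vandermonde matrices for a common radial profile of bounded variation, which excludes the singular density considered here. Preconditioned descent has been analyzed for spike deconvolution (Ferreira Da Costa & Chi, 2022), and per-Gaussian block preconditioners are used in image fitting (Tibenský et al., 2026).

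Our sign-flip arguments come from the theory of optimal scaling (Forsythe & Straus, 1955; Bauer, 1963); see Qu et al. (2022) for its computational side. Splitting an interaction into short- and long-range parts goes back to Ewald (1921). Separating charged from chargeless basis functions is familiar in Coulomb density fitting (Manby & Knowles, 2001).

### 1.3 Contributions and Paper Organization

We remove the single-primitive and isotropy assumptions, for separated primitives in the model of Section 2. There are three results.

**Optimality among all parameterizations.** For real weights, $\sqrt{\kappa^\star}$ for IPG exceeds the best value over all per-primitive parameterizations by at most a constant, uniformly in $N$ (Theorem 1). For a common covariance and no band limit, any fixed positive separation suffices, so the primitives may overlap strongly.

**A closed form for $N$ primitives.** For widely separated isotropic primitives with a common scale and real weights, the geometry enters at leading order through one number $\Lambda$. Theorem 2 extends (2) to all $\Lambda\ge0$, with no small-coupling hypothesis.

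**The gain over APG.** For widely separated primitives, Theorem 3 shows that IPG is strictly better for every $N$ in three settings: isotropic primitives, no band limit, or radial sampling. It also gives the sharp limiting gain for real weights.

Section 3 states these results and Section 4 discusses their scope. The proofs are in Appendices A–E.

## 2 METHODS

### 2.1 Setting

Write $\Sigma_n=R_n\operatorname{diag}(\sigma_{1,n}^2,\sigma_{2,n}^2,\sigma_{3,n}^2)R_n^\top$. We assume:

- (A1) *Sampling.* There is one coil, and the squared residual is integrated against $\varrho(k)=\|k\|^{-p}\mathbf 1_{\|k\|\le k_{\max}}$, where $0<p\le2$ and $0<k_{\max}\le\infty$. Radial sampling is $p=2$. We set $q=(3-p)/2$.
- (A2) *Scales.* All $\sigma_{d,n}$ lie in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.
- (A3) *Separation.* $\|\mu_i-\mu_j\|\ge\Delta$ for $i\ne j$.

The positive constants $c$, $C$ and $\Delta_0$ depend only on $p,k_{\max},\sigma_{\min},\sigma_{\max}$, unless stated otherwise. They never depend on $N$ or on the weights. *Real weights* may have either sign, and a phase common to all weights is immaterial.

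**Jacobian.** Let $u=2\pi\operatorname{diag}(\sigma_n)R_n^\top k$ and $s=\|u\|^2$. A perturbation $x_n=(\omega,\varphi,\zeta,\vartheta,\tau)$ of primitive $n$ changes (1), to first order, by $f_ne_n$, where $e_n=e^{-i2\pi k^\top\mu_n}$ and

$$f_n(k)=w_ne^{-s/2}\Big[\omega+i\varphi-\sum_d\zeta_du_d^2-\sum_{d<e}\vartheta_{de}u_du_e-i\tau^\top u\Big]. \tag{3}$$

Here $\omega+i\varphi$ is the change of $\log w_n$ and $\zeta_d$ is the change of $\log\sigma_d$. The coordinate $\tau_d$ is the displacement along axis $d$ in units of $\sigma_d$. Up to sign, $\vartheta_{de}$ is the rotation angle in the principal plane $(d,e)$ multiplied by $\sigma_d/\sigma_e-\sigma_e/\sigma_d$. It is omitted when $\sigma_d=\sigma_e$, since that rotation has no effect.

We call this the *full model*. In the *isotropic model*, $\Sigma_n=\sigma_n^2I$ and $\zeta_1=\zeta_2=\zeta_3$ is a single coordinate. In either model the Gauss–Newton form is

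$$H(x)=\int\Big|\sum_nf_ne_n\Big|^2\varrho\,dk. \tag{4}$$

These are the IPG coordinates. APG replaces $\omega$ by $\alpha=\omega-\zeta_1-\zeta_2-\zeta_3$.

### 2.2 Condition Numbers

Each condition number below is the least $\kappa$ such that $P\preceq H\preceq\kappa P$ for some positive definite form $P$ in a given class.

For $\kappa^\star_{\rm IPG}$ and $\kappa^\star_{\rm APG}$, $P$ is diagonal in the corresponding coordinates. For $\kappa^\star_{\rm opt}$, $P=\sum_nP_n(x_n)$ with arbitrary blocks $P_n$. Thus $\kappa^\star_{\rm opt}$ is the best value over all invertible reparameterizations of individual primitives, including those tuned to the whole configuration.

Rescaling $x_n$ changes none of these numbers, so we take $|w_n|=1$.

### 2.3 Interaction Strength

Let $M_n=\int e^{-s}\varrho\,dk$ for primitive $n$. The Fourier transform of $\|k\|^{-p}$ is $c_p\|r\|^{p-3}$, where $c_p=\pi^{p-3/2}\Gamma(q)/\Gamma(p/2)$. We define $\Lambda$ as the largest eigenvalue of the matrix with zero diagonal and off-diagonal entries

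$$\frac{c_p\|\mu_i-\mu_j\|^{p-3}}{\sqrt{M_iM_j}}.$$

For one primitive, $\Lambda=0$. For a cubic grid of $N\ge8$ centers with spacing $\Delta$, testing on the constant vector gives $\Lambda\ge cN^{p/3}\Delta^{p-3}$. No fixed separation therefore keeps the interaction small.

## 3 RESULTS

### 3.1 Optimality of the Integral Parameterization

**Theorem 1** (Optimality). *Assume (A1)–(A3), in either model, and one of the following:*

- *(i) $\Delta\ge\Delta_0$.*
- *(ii) All covariances are equal and $k_{\max}\Delta\ge C_0$, where $C_0$ is an absolute constant. In this case $C$ may also depend on $\Delta$.*

*Let $\ell$ be the diameter of the set of centers. For real weights,*

$$\sqrt{\kappa^\star_{\rm opt}}\le\sqrt{\kappa^\star_{\rm IPG}}\le\sqrt{\kappa^\star_{\rm opt}}+C,\qquad \kappa^\star_{\rm opt}\ge cN(1+\ell)^{p-3}. \tag{5}$$

*In particular, for fixed $\Delta$ and $\ell=O(N^{1/3})$, we have $\kappa^\star_{\rm IPG}/\kappa^\star_{\rm opt}=1+O(N^{-p/6})$.*

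*For complex weights, (5) holds after a suitable rotation of each coordinate pair $(\omega_n,\varphi_n)$. Without these rotations, $\sqrt{\kappa^\star_{\rm IPG}}\le\sqrt{2\kappa^\star_{\rm opt}}+C$.*

This optimality is a collective effect. For one primitive, $\kappa^\star_{\rm opt}=1<\kappa^\star_{\rm IPG}$.

### 3.2 Closed Form for Isotropic Primitives

For an isotropic primitive, $m$ and $V$ are the mean and variance of the Gamma law of shape $q$ truncated to $[0,(2\pi\sigma k_{\max})^2]$. Put $v_\delta=1+(2\delta-m)^2/V$, and let $\Phi_\delta(\lambda)$ be the larger root of

$$\kappa^2-\big(2+4t_\delta^2+v_\delta\lambda\big)\kappa+1+v_0\lambda=0. \tag{6}$$

**Theorem 2** (Closed form). *Assume (A1)–(A3) with $\Delta\ge\Delta_0$. In the isotropic model with a common scale and real weights, for every $N$ and every arrangement of the centers,*

$$\Big|\frac{\kappa^\star_{\rm IPG}}{\Phi_0(\Lambda)}-1\Big|\le\frac C\Delta,\qquad\Big|\frac{\kappa^\star_{\rm APG}}{\Phi_3(\Lambda)}-1\Big|\le\frac C\Delta.$$

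For $N=1$ we may let $\Delta\to\infty$, which recovers (2). Table 1 shows how interactions widen the gap.

Table 1: The pair $(\Phi_0,\Phi_3)$ for $k_{\max}=\infty$, with the gain $\Phi_3/\Phi_0$ in bold. The column $\Lambda=0$ is due to Li et al. (2026).

| Sampling density | $\Lambda=0$ | $\Lambda=1$ | $\Lambda\to\infty$ |
|---|---|---|---|
| Variable density ($p=1$) | (5.8, 17.9) **3.1** | (7.6, 43.9) **5.8** | $(2\Lambda,\ 26\Lambda)$ **13** |
| Radial ($p=2$) | (3.7, 52.0) **13.9** | (5.0, 113.5) **22.7** | $(1.5\Lambda,\ 61.5\Lambda)$ **41** |

### 3.3 Comparison for Unequal and Anisotropic Primitives

Define

$$G_p=1+\frac{12(3-q)}{q(q+1)}.$$

Then $G_2=41$, $G_1=13$, and $G_p>5.8$ throughout $0<p\le2$.

**Theorem 3** (Gain over APG). *Assume (A1)–(A3) with $\Delta\ge\Delta_0$. The covariances may differ between primitives. Suppose that at least one of the following holds: (a) the model is isotropic; (b) $k_{\max}=\infty$; (c) $p=2$. Then, for every $N$:*

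1. *For arbitrary complex weights, $\kappa^\star_{\rm APG}>\kappa^\star_{\rm IPG}$. The ratio is at least $4$ under (c), and at least $10$ under (b) and (c) together.*
2. *For real weights,*
$$\frac{\kappa^\star_{\rm APG}}{\kappa^\star_{\rm IPG}}\ge G_p-\frac C\Delta-\frac C{1+\Lambda}.$$
3. *The constant $G_p$ is sharp. If $k_{\max}=\infty$, all $\Sigma_n=\sigma^2I$ and the weights are real, then in either model the ratio is at most $G_p+C/\Delta+C/(1+\Lambda)$.*

For $N=1$ the separation condition is void, so item 1 includes a comparison for a single anisotropic primitive.

## 4 DISCUSSION

**Role of the integral.** At leading order, distant primitives interact only through their integrals (Proposition 1). In IPG, a small step size for the weights controls this interaction without slowing the other parameters. In APG, changing a scale also changes the integral, so the scales need small steps too.

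**Scope of the model.** We have not computed $\Delta_0$, and we do not claim that the constants of Theorems 2 and 3 hold for the overlapping primitives of a practical reconstruction. The continuous density idealizes a finite trajectory, and principal-axis coordinates are part of the hypotheses. The results concern the best preconditioner in each class and do not predict the iterates of Adam.

**Remaining case.** Theorem 3 does not cover the full model when both $p<2$ and $k_{\max}<\infty$. Theorem 1 does cover it.

**Summary.** For separated primitives with real weights that fill a growing volume, IPG is asymptotically optimal among per-primitive parameterizations. Under radial sampling, its guaranteed limiting gain over APG approaches the sharp value 41 as the separation grows.

## 5 AI USE STATEMENT

This paper and its proofs were written by an AI system. All numerical values come from the stated formulas, and no experiments were run.

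## REFERENCES

F. L. Bauer. Optimally scaled matrices. *Numerische Mathematik*, 5:73–87, 1963.

P. P. Ewald. Die Berechnung optischer und elektrostatischer Gitterpotentiale. *Annalen der Physik*, 369:253–287, 1921.

M. Ferreira Da Costa and Y. Chi. Local geometry of nonconvex spike deconvolution from low-pass measurements. arXiv:2208.10073, 2022.

G. E. Forsythe and E. G. Straus. On best conditioned matrices. *Proceedings of the American Mathematical Society*, 6:340–345, 1955.

J. Gabet, M. Ferreira Da Costa, and K. Lee. Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling–Selberg approximation. arXiv:2611.18900, 2026.

S. Kunis and D. Potts. Stability results for scattered data interpolation by trigonometric polynomials. *SIAM Journal on Scientific Computing*, 29:1403–1419, 2007.

Q. Li, P.-A. Comby, C. Giliyar Radhakrishna, and P. Ciuciu. Fourier-dual Gaussian representations for 3D non-Cartesian parallel MRI reconstruction. arXiv:2612.26308, 2026.

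F. R. Manby and P. J. Knowles. Poisson equation in the Kohn–Sham Coulomb problem. *Physical Review Letters*, 87:163001, 2001.

Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

Š. Tibenský, M. Vančo, G. Rozinaj, I. Minárik, and J. Fridrich. GaussLM: Real-time 2D Gaussian image fitting by learned Levenberg–Marquardt steps on exact per-Gaussian curvature. arXiv:2612.03592, 2026.

# APPENDIX

## A Structure of the Gauss–Newton Matrix

### A.1 One primitive

We drop the index $n$. Expectations are taken under $\nu=e^{-s}\varrho\,dk/M$. Put $X_d=u_d^2$ and $Y=\sum_d\zeta_dX_d$. The measure $\nu$ is invariant under each reflection $u_d\mapsto-u_d$. The diagonal block of $H$ is therefore

$$B(x)=M\Big[b(\omega,\zeta)+\varphi^2+\sum_{d<e}\vartheta_{de}^2\,\mathbb E[X_dX_e]+\sum_d\tau_d^2\,\mathbb EX_d\Big],\qquad b=\mathbb E(\omega-Y)^2. \tag{7}$$

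The bracket in (3) is a nonzero polynomial when $x\ne0$. By (A2) and compactness,

$$c\|x\|^2\le B(x)\le C\|x\|^2,\qquad c\le M\le C. \tag{8}$$

### A.2 Several primitives

**Lemma 1** (Almost orthogonality). *Assume (A3). Let $\psi$ be real, and suppose that each $\psi h_i\bar h_j$ is a Schwartz function whose bilaplacian has $L^1$ norm at most $Aa_ia_j$. Then, with an absolute constant $C$,*

$$\Big|\int\psi\Big|\sum_nh_ne_n\Big|^2-\sum_n\int\psi|h_n|^2\Big|\le CA\Delta^{-4}\sum_na_n^2.$$

*Proof.* Integration by parts bounds the term $i\ne j$ by $Aa_ia_j(2\pi\|\mu_i-\mu_j\|)^{-4}$. At most $(1+2t/\Delta)^3$ centers lie within distance $t$ of a given center, so

$$\sum_{j\ne i}\|\mu_i-\mu_j\|^{-4}\le C\Delta^{-4}. \tag{9}$$

Now use $2a_ia_j\le a_i^2+a_j^2$. □

Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to $1$ for $\|k\|\le1$ and to $0$ for $\|k\|\ge2$. Define the real positive semidefinite matrix

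$$K_{ij}=\int\|k\|^{-p}\chi(\Delta k)\,\bar e_ie_j\,dk.$$

Let $\Lambda_K$ be the largest eigenvalue of $\big(K_{ij}/\sqrt{M_iM_j}\big)$.

**Proposition 1** (Interaction through the integrals). *Let $y_n=w_n(\omega_n+i\varphi_n)$ and $H_0(x)=\sum_nB_n(x_n)+y^*Ky$. For $\Delta\ge\Delta_0$,*

$$(1-C/\Delta)H_0\preceq H\preceq(1+C/\Delta)H_0,\qquad|\Lambda_K-\Lambda|\le C/\Delta.$$

*Proof.* Take $\Delta_0\ge\max(1,4/k_{\max})$. Split $H=H_{\rm hi}+H_{\rm lo}$ according to $\varrho=\varrho\,(1-\chi(\Delta k))+\varrho\,\chi(\Delta k)$. The derivatives of $f_n$ up to order five are bounded by $C\|x_n\|e^{-c\|k\|^2}$.

*High frequencies.* Choose smooth functions $\psi_-\le\varrho\,(1-\chi(\Delta k))\le\psi_+$ by smoothing the band edge over a shell of width $1/\Delta$. No smoothing is needed if $k_{\max}=\infty$. Then

$$\int|\psi_\pm-\varrho|\le C(\Delta^{p-3}+\Delta^{-1})\le C/\Delta.$$

The derivatives of $\psi_\pm$ up to order four have $L^1(e^{-c\|k\|^2}dk)$ norm at most $C(\Delta^{p+1}+\Delta^3)\le C\Delta^3$. In both estimates, the first term comes from the origin and the second from the band edge. Lemma 1 with $A=C\Delta^3$ and $a_n=\|x_n\|$ gives

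$$\Big|H_{\rm hi}(x)-\sum_nB_n(x_n)\Big|\le C\Delta^{-1}\|x\|^2.$$

*Low frequencies.* Write $f_n(k)=y_n+\sum_dk_df_{n,d}(k)$, where $f_{n,d}(k)=\int_0^1\partial_df_n(tk)\,dt$. The derivatives of $f_{n,d}$ up to order four are bounded by $C\|x_n\|$. Since $p\le2$, the factor $\|k\|^{2-p}$ is bounded on the support of $\chi(\Delta k)$. Cauchy–Schwarz and Lemma 1, now with $A=C\Delta$, give

$$\int\|k\|^{-p}\chi(\Delta k)\Big|\sum_n(f_n-y_n)e_n\Big|^2\le C\sum_d\int\chi(\Delta k)\Big|\sum_nf_{n,d}e_n\Big|^2\le C\Delta^{-3}\|x\|^2.$$

Hence $\big|\sqrt{H_{\rm lo}}-\sqrt{y^*Ky}\big|\le C\Delta^{-3/2}\|x\|$, and so

$$|H_{\rm lo}-y^*Ky|\le C\Delta^{-3/2}\big(y^*Ky+\|x\|^2\big).$$

Adding the two parts and using (8) proves the first claim.

*The kernel.* The bilaplacian of $\|k\|^{-p}(1-\chi(\Delta k))$ has $L^1$ norm $C\Delta^{p+1}$. Taking its distributional Fourier transform gives, for $i\neq j$,

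$$\big|K_{ij}-c_p\|\mu_i-\mu_j\|^{p-3}\big|\le C\Delta^{p+1}\|\mu_i-\mu_j\|^{-4}.$$

Also $K_{ii}\le C\Delta^{p-3}$. By (8) and (9), the difference of the matrices defining $\Lambda_K$ and $\Lambda$ has absolute row sums at most $C\Delta^{p-3}\le C/\Delta$. □

## B Optimality of IPG

Split $x=(z,g)$, where $z_n=\omega_n+i\varphi_n$ and $g$ collects the geometric coordinates. The next lemma holds for any positive definite form, whatever the trajectory or coil model.

**Lemma 2** (Separating weights from geometry). *Suppose that $a>0$ and that, for all $(z,g)$,*

$$a\|g\|^2\le H(z,g),\qquad H(0,g)\le\gamma a\|g\|^2. \tag{10}$$

*Let $P=\sum_nP_n(x_n)$ satisfy $P\preceq H\preceq\kappa P$, and put $\xi=\sqrt\kappa+2\sqrt\gamma$. Then there is a positive definite form $P'=\sum_nQ_n(z_n)+a'\|g\|^2$ with $P'\preceq H\preceq\xi^2P'$.*

*Proof.* Set $a'=\sqrt\gamma\,a/\xi$ and

$$Q(z)=\xi^{-1}\min_h\big[\sqrt\kappa\,P(z,h)+\sqrt\gamma\,a\|h\|^2\big].$$

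The minimization separates over primitives, so $Q=\sum_nQ_n(z_n)$. Choosing $h=g$ gives

$$\xi P'(z,g)\le\sqrt\kappa\,P(z,g)+2\sqrt\gamma\,a\|g\|^2\le\xi H(z,g).$$

For the minimizing $h$, the triangle inequality and Cauchy–Schwarz give

$$\begin{aligned}H(z,g)&\le\Big(\sqrt{H(z,h)}+\sqrt{H(0,h)}+\sqrt{H(0,g)}\Big)^2\\&\le\Big(\sqrt{\kappa P(z,h)}+\sqrt{\gamma a}\,\|h\|+\sqrt{\gamma a}\,\|g\|\Big)^2\\&\le\xi\big(\sqrt\kappa\,P(z,h)+\sqrt\gamma\,a\|h\|^2+\sqrt\gamma\,a\|g\|^2\big)=\xi^2P'(z,g).\qquad\square\end{aligned}$$

**Proof of Theorem 1.** *Step 1: (10) holds with $\gamma\le C$.* In case (i), this follows from Proposition 1 and (8), because $y=0$ when $z=0$.

In case (ii), $f_n=e^{-s/2}\pi_n$ with a common $s$. Each $\pi_n$ is a polynomial of degree at most two whose coefficient norm is comparable to $\|x_n\|$. Put $k_0=C_0/(2\Delta)$ and substitute $k=k_0k'$, which makes the centers $(C_0/2)$-separated. Apply Lemma 1 with $\psi=\chi$, $h_n=\pi_n(k_0\,\cdot)$ and $a_n^2=\int\chi|h_n|^2$. The constant $A$ is absolute, by equivalence of norms on these polynomials. For $C_0$ large enough,

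$$\int\chi(k/k_0)\Big|\sum_n\pi_ne_n\Big|^2\ge\frac12\sum_n\int\chi(k/k_0)|\pi_n|^2\ge C^{-1}\|x\|^2.$$

Since $2k_0\le k_{\max}$, we have $\varrho e^{-s}\ge C^{-1}\chi(k/k_0)$. Thus $H(x)\ge C^{-1}\|x\|^2$.

If $z=0$, then $\pi_n=\sum_dk_d\pi_{n,d}$, where the $\pi_{n,d}$ are affine with coefficients of size at most $C\|g_n\|$. Using $\|k\|^{2-p}\le1+\|k\|^2$ and Lemma 1,

$$H(0,g)\le\sum_d\int(1+\|k\|^2)e^{-s}\Big|\sum_n\pi_{n,d}e_n\Big|^2\le C\|g\|^2.$$

*Step 2: a diagonal preconditioner.* Apply Lemma 2 with $\kappa=\kappa^\star_{\rm opt}$. Rotating $(\omega_n,\varphi_n)$ to the eigenbasis of $Q_n$ makes $P'$ diagonal. This proves the upper bound in (5) in rotated coordinates.

For real weights no rotation is needed. The perturbation of the spectrum is Hermitian in $k$ when $\varphi=0$, and anti-Hermitian when only $\varphi$ is nonzero. Since $\varrho$ is even, these two parts are orthogonal for the real inner product. Hence $H$ is invariant under $\varphi\mapsto-\varphi$. Averaging $P'$ with its image under this map gives a diagonal form with the same bounds.

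*Step 3: complex weights without rotation.* Let $Q'(z)=\sum_n|z_n|^2/\operatorname{tr}Q_n^{-1}$, so that $Q'\preceq Q\preceq H$. The form $H_z=H(\cdot,0)$ satisfies $H_z^{-1}\succeq\xi^{-2}Q^{-1}$ and is invariant under $z\mapsto iz$. Averaging this inequality with its image replaces $Q_n^{-1}$ by $\frac12(\operatorname{tr}Q_n^{-1})I$. Therefore $H_z\preceq2\xi^2Q'$.

Put $\xi'=\sqrt2\,\xi+\sqrt\gamma$ and $P''=\big(\sqrt2\,\xi Q'+\sqrt\gamma\,a\|g\|^2\big)/\xi'$. This form is diagonal and $P''\preceq H$. Applying Cauchy–Schwarz to $\sqrt{H(z,g)}\le\sqrt{H(z,0)}+\sqrt{H(0,g)}$ as before gives $H\preceq\xi'^2P''$.

*Step 4: growth.* If $P=\sum_nP_n\preceq H$, then $P_n\preceq B_n\preceq CI$. Hence $H\preceq C\kappa^\star_{\rm opt}I$. Translate so that $\mu_1=0$, and take $g=0$ and all $y_n=1$, so that $\|x\|^2=N$. For $\|k\|\le\min(k_{\max},1/6)/(1+\ell)$, every term $f_ne_n$ has real part at least $c$. Integrating over this ball gives $H(x)\ge cN^2(1+\ell)^{p-3}$. □

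## C Reduction to One Primitive

For one primitive and $\lambda\ge0$, let $F(\lambda)$ be the least $\kappa$ for which some diagonal form $P$ satisfies

$$P\preceq b,\qquad b+\lambda\omega^2\preceq\kappa P. \tag{11}$$

We write $F^{\rm I}$ when $P$ is diagonal in $(\omega,\zeta)$, and $F^{\rm A}$ when it is diagonal in $(\alpha,\zeta)$. Define

$$v=\max\frac{\omega^2}{b(\omega,\zeta)}=\frac1{\min_\zeta\mathbb E(1-Y)^2}\ge1.$$

By (8), the numbers $v$, $F^{\rm I}(0)$ and $F^{\rm A}(0)$ are at most $C$.

**Lemma 3.** *For either parameterization:*

1. *$F(\lambda)\ge1+v\lambda$, and $F(\lambda)\le F(\lambda')\le\big(1+v(\lambda'-\lambda)\big)F(\lambda)$ for $\lambda\le\lambda'$.*
2. *If a diagonal form $\Pi$ satisfies $0\preceq\Pi\preceq b$ and $\omega^2\preceq L\Pi$, then $F(\lambda)\le F(0)+L\lambda$. In particular,*
$$F^{\rm I}(\lambda)\le F^{\rm I}(0)+v\lambda. \tag{12}$$

*Proof.* By (11), $b+\lambda\omega^2\preceq\kappa b$, which gives the first bound. The rest of item 1 follows from $0\preceq\omega^2\preceq vb$. For item 2, let $P$ be optimal at $\lambda=0$ and use $(F(0)P+L\lambda\Pi)/(F(0)+L\lambda)$ in (11). Taking $\Pi=\omega^2/v$ gives (12). □

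Call $(\lambda_n)\in[0,\infty)^N$ *admissible* if $K\preceq\operatorname{diag}(\lambda_nM_n)$. The constant sequence $\Lambda_K$ is admissible, and every admissible sequence has $\max_n\lambda_n\ge\Lambda_K$.

**Proposition 2** (Reduction). *Let $\Delta\ge\Delta_0$, and fix either parameterization.*

1. *If $(\lambda_n)$ is admissible, then $\kappa^\star\le(1+C/\Delta)\max_nF_n(\lambda_n)$.*
2. *There is a sequence $(\lambda_n)$ with $\max_nF_n(\lambda_n)\le(1+C/\Delta)\kappa^\star$ such that $(2\lambda_n)$ is admissible. For real weights, $(\lambda_n)$ itself is admissible.*

*Proof.* For item 1, admissibility gives

$$\sum_nB_n\preceq H_0\preceq\sum_n\big[B_n+\lambda_nM_n(\omega_n^2+\varphi_n^2)\big].$$

On the coordinates of $b_n$, take $M_n$ times an optimal form in (11). On the other coordinates, take the diagonal terms of (7). The phase requires $\kappa\ge1+\lambda_n$, which holds for $\kappa=F_n(\lambda_n)$ by Lemma 3. Proposition 1 transfers the bound from $H_0$ to $H$.

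For item 2, let $P$ be diagonal with $P\preceq H\preceq\kappa^\star P$. Then $P_n\preceq B_n$, and $H_0\preceq\kappa P$ with $\kappa=(1+C/\Delta)\kappa^\star$. Restrict to $\varphi=\vartheta=\tau=0$. Since $K\succeq0$, each form $\kappa P_n-M_nb_n$ is positive semidefinite. Define $\lambda_n\ge0$ by

$$\min_\zeta\,(\kappa P_n-M_nb_n)(\omega,\zeta)=\lambda_nM_n\omega^2,$$

where $\omega$ is held fixed. Then $P_n/M_n$ satisfies (11), so $F_n(\lambda_n)\le\kappa$.

Let $W=\operatorname{diag}(w_n)$. Minimizing $\kappa P-H_0\ge0$ over all scale coordinates, at fixed $(\omega_n)$, gives

$$\operatorname{Re}(W^*KW)\preceq\operatorname{diag}(\lambda_nM_n).$$

For real weights this is admissibility, because $W$ is a diagonal sign matrix. In general, $W^*KW\preceq2\operatorname{Re}(W^*KW)$, because the complex conjugate of $W^*KW$ is positive semidefinite. Hence $(2\lambda_n)$ is admissible. □

## D Isotropic Primitives

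**Lemma 4.** *Let $A_0,A_1$ be real positive definite $2\times2$ matrices whose off-diagonal entries have a nonnegative product. Let $S=\operatorname{diag}(1,-1)$. The least $\kappa$ for which a diagonal $P$ satisfies $P\preceq A_0$ and $A_1\preceq\kappa P$ is the largest eigenvalue of $A_0^{-1}SA_1S$.*

*Proof.* Since $SPS=P$, the conditions are equivalent to $SA_1S\preceq\kappa P\preceq\kappa A_0$. They therefore force $SA_1S\preceq\kappa A_0$. Conversely, suppose that this inequality holds. The off-diagonal entries of its two sides have a nonpositive product, so the segment joining them contains a diagonal matrix. Take that matrix as $\kappa P$. □

**Proposition 3.** *In the isotropic model, $v=v_0$, $F^{\rm I}=\Phi_0$ and $F^{\rm A}=\Phi_3$. Moreover,*

$$\Phi_3(\lambda)\ge v_3\lambda,\qquad\Phi_3(\lambda)\ge\Phi_3(0)+(v_3-v_0)\lambda. \tag{13}$$

*Proof.* Here $Y=\zeta s$, so $1/v=1-m^2/\mathbb Es^2=1/v_0$. In the coordinates indexed by $\delta$, the forms $b$ and $b+\lambda\omega^2$ have matrices

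$$A_0=\begin{pmatrix}1&\delta-m\\ \delta-m&(\delta-m)^2+V\end{pmatrix},\qquad A_1=A_0+\lambda ee^\top,\qquad e=(1,\delta)^\top.$$

Lemma 4 applies because $0<m\le q<3$. Direct computation gives

$$\operatorname{tr}(A_0^{-1}SA_0S)=2+4t_\delta^2,\qquad(Se)^\top A_0^{-1}Se=v_\delta,\qquad e^\top A_0^{-1}e=v_0.$$

Thus $A_0^{-1}SA_1S$ has trace $2+4t_\delta^2+v_\delta\lambda$ and determinant $1+v_0\lambda$. Its characteristic equation is (6).

The first bound in (13) follows from $A_1\succeq\lambda ee^\top$. For the second, put $\kappa=\Phi_3(\lambda)$ and $\kappa_0=\Phi_3(0)>1$. Equation (6) reads

$$(\kappa-\kappa_0)(\kappa-1/\kappa_0)=\lambda(v_3\kappa-v_0).$$

The left side is at most $(\kappa-\kappa_0)\kappa$, and the right side is at least $\lambda(v_3-v_0)\kappa$. □

**Proof of Theorem 2.** Every $F_n$ equals the nondecreasing function $\Phi_\delta$. Proposition 2 therefore gives $\kappa^\star=(1+O(1/\Delta))\Phi_\delta(\Lambda_K)$. By Proposition 1 and Lemma 3, replacing $\Lambda_K$ by $\Lambda$ costs another factor $1+O(1/\Delta)$. □

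## E Anisotropic Primitives and the Gain over APG

### E.1 Moments along a ray

Condition $\nu$ on the direction $u/\|u\|$. Along this ray, $Y$ is a constant multiple of $s$. In polar coordinates, $s$ has density proportional to $s^{q-1}e^{-s}$ on an interval $[0,T]$, where $T$ may depend on the direction. Integration by parts shows that its first two moments satisfy

$$m_1\le q,\qquad m_2\le(q+1)m_1, \tag{14}$$

with equality when $k_{\max}=\infty$.

**Lemma 5.** *If $k_{\max}=\infty$, then $v=q+1$. If $p=2$, then for every band limit,*

$$v\le\frac94,\qquad\mathbb E(22s-9)^2\le\frac{369}v.$$

*Proof.* On each ray, the mean of $(1-Y)^2$ is at least $1-m_1^2/m_2$. For $k_{\max}=\infty$ this equals $1/(q+1)$, and $Y=s/(q+1)$ attains it on every ray.

Let $p=2$. The law of $s$ on a ray is a mixture of laws with density proportional to $s^{-1/2}$ on intervals $[0,L]$. These have moments $L/3$ and $L^2/5$, so each satisfies $\mathbb E(1-as)^2\ge4/9$ for all real $a$. The mixture satisfies the same bound. Hence $v\le9/4$ and, with (14),

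$$0<m_1\le\tfrac12,\qquad\tfrac95m_1^2\le m_2\le\tfrac32m_1.$$

Consider

$$369\,(1-m_1^2/m_2)-(484m_2-396m_1+81),$$

which is concave in $m_2$. At $m_2=\frac32m_1$ it equals $288-576m_1\ge0$. At $m_2=\frac95m_1^2$ it equals $83+396m_1-871.2m_1^2$, which is concave in $m_1$ and positive at $0$ and $\frac12$. The expression is therefore nonnegative on every ray. Averaging over rays gives $369\,\mathbb E(1-Y)^2\ge\mathbb E(22s-9)^2$ for all $\zeta$. □

### E.2 Coupling between the scales

**Lemma 6.** *Suppose that $r\ge1$ and that a diagonal form $D(\zeta)$ satisfies $D\le v\operatorname{Var}Y$ and $\mathbb EY^2\le rD$. Then $F^{\rm I}(0)$ is at most the larger root of*

$$\kappa^2-\big[v(1+r)+2(v-1)\sqrt r\,\big]\kappa+r=0. \tag{15}$$

*Proof.* Put $\beta=\sqrt{1-1/v}\in(0,1)$. Since $\mathbb E(1-tY)^2\ge1/v$ for all real $t$,

$$(\mathbb EY)^2\le\beta^2\,\mathbb EY^2,\qquad\text{and hence}\qquad\mathbb EY^2\le v\operatorname{Var}Y. \tag{16}$$

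Apply Lemma 4 to

$$A_0=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&\beta\sqrt r\\ \beta\sqrt r&r\end{pmatrix}.$$

It gives the larger root $\kappa$ of (15) and a positive diagonal matrix $\operatorname{diag}(p_0,p_1)\preceq A_0$. The last inequality implies $p_0<1$ and $p_1\le1-\beta^2/(1-p_0)$.

Minimizing over $\omega$ and using (16),

$$b-p_0\omega^2\ge\operatorname{Var}Y-\frac{p_0}{1-p_0}(\mathbb EY)^2\ge\Big(1-\frac{\beta^2}{1-p_0}\Big)v\operatorname{Var}Y\ge p_1D.$$

In the other direction,

$$b\le\omega^2+2\beta|\omega|\sqrt{rD}+rD\le\kappa(p_0\omega^2+p_1D).\qquad\square$$

**Lemma 7.** *For every covariance and band limit, the hypothesis of Lemma 6 holds with $r=4.75$. If $k_{\max}=\infty$, it holds with $r=5/(2(q+1))$.*

*Proof.* In the isotropic model, take $D=\mathbb EY^2$ and use (16). In the full model, put $a_d=(2\pi\sigma_d)^{-2}$, so that $\|k\|^2=a^\top X$.

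*No band limit.* We have $\|k\|^{-p}\propto\int_0^\infty t^{p/2-1}e^{-t\,a^\top X}dt$. Thus $\nu$ is a mixture, over $t$, of laws under which the $u_d$ are independent centered Gaussians with variances $\theta_d(t)$. Let

$$D_0=\mathbb E\operatorname{Var}(Y\mid t)=2\sum_d\zeta_d^2\,\mathbb E\theta_d^2.$$

Then $D_0\le\operatorname{Var}Y$. By Cauchy–Schwarz, $\mathbb EY^2=D_0+\mathbb E(\zeta^\top\theta)^2\le\frac52D_0$. Take $D=vD_0$ and recall that $v=q+1$.

*Any band limit.* Let $\Xi_{de}=\mathbb E[X_dX_e]$. We claim that

$$0.41\operatorname{diag}\Xi\preceq\Xi\preceq1.943\operatorname{diag}\Xi. \tag{17}$$

By (16), the form $D=0.41\sum_d\Xi_{dd}\zeta_d^2$ then satisfies the hypothesis with $r=4.75$.

Write $\varrho=h(a^\top X)$ with $h$ nonincreasing. Take independent Gamma$(\frac12)$ variables $Z_1,Z_2,Z_3$ and unit exponential variables $\eta,\eta'$. The standard size-biasing identities

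$$\mathbb E[Z_1f(Z_1)]=\tfrac12\mathbb Ef(Z_1+\eta),\qquad\mathbb E[Z_1^2f(Z_1)]=\tfrac34\mathbb Ef(Z_1+\eta+\eta')$$

give, with a common positive factor,

$$\Xi_{de}\propto(1+2\cdot\mathbf 1_{d=e})\,\mathbb E\,\tilde h(a_d\eta+a_e\eta'),\qquad\tilde h(t)=\mathbb E\,h(a^\top Z+t).$$

The function $\tilde h$ is bounded, nonincreasing and tends to zero. It is therefore a positive mixture of indicators $\mathbf 1_{[0,L]}$. Since (17) is linear in $\Xi$, it suffices to treat one indicator. In that case,

$$\mathbb E\,\tilde h(a_d\eta+a_e\eta')=\Pr(a_d\eta\le L)\Pr(a_e\eta'\le L)\,J_{de},\qquad J_{de}=\Pr(U_d+U_e'\le1).$$

Here $U_d$ has density proportional to $e^{-Lt/a_d}$ on $[0,1]$, and $U'_e$ is an independent copy of $U_e$.

These laws are stochastically ordered by $a_d$, and each is stochastically smaller than the uniform law. Hence $\frac12\le J_{de}\le1$, and $J_{de}$ lies between $J_{dd}$ and $J_{ee}$. After normalizing $\Xi$ to unit diagonal, its off-diagonal entries satisfy

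$$\frac{J_{de}}{3\sqrt{J_{dd}J_{ee}}}\in\Big[\frac{\sqrt2}6,\frac{\sqrt2}3\Big].$$

The largest eigenvalue is thus at most $1+2\sqrt2/3<1.943$. The normalized matrix differs from $(1-\frac{\sqrt2}4)I+\frac{\sqrt2}4\mathbf 1\mathbf 1^\top$ only off the diagonal, by at most $\sqrt2/12$ per entry. Its smallest eigenvalue is therefore at least $1-5\sqrt2/12>0.41$. □

### E.3 Comparison for one primitive

**Proposition 4.** *Under (a), (b) or (c) of Theorem 3, for all $\lambda\ge0$,*

$$F^{\rm A}(\lambda)\ge G_pv\lambda,\qquad F^{\rm A}(\lambda)\ge(1+c)F^{\rm I}(2\lambda).$$

*The factor $1+c$ may be taken to be $4.1$ under (c), and $10.3$ under (b) and (c) together.*

*Proof. Case (a).* By (14),

$$\frac{v_3}{v_0}=1+\frac{12(3-m)}{\mathbb Es^2}\ge G_p.$$

Proposition 3 then gives the first claim, and also

$$F^{\rm A}(\lambda)\ge\Phi_3(0)+(G_p-1)v\lambda. \tag{18}$$

Compare this with $F^{\rm I}(2\lambda)\le F^{\rm I}(0)+2v\lambda$, from (12). The ratio of the slopes is $(G_p-1)/2>2.4$. For the constant terms, $t_3^2-t_0^2=(9-6m)/V\ge(9-6q)/(q(q+1))>0$ and $\Phi_0(0)\le C$. Hence $\Phi_3(0)\ge(1+c)\Phi_0(0)$.

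*Case (b).* A diagonal form remains diagonal when restricted to $\zeta_1=\zeta_2=\zeta_3$. On that subspace, $b$ depends only on the law of $s$, which is Gamma$(q)$ for every covariance. Hence $F^{\rm A}\ge\Phi_3$, computed with $m=V=q$. Here $v=v_0=q+1$ and $v_3=G_pv$, so the first claim and (18) hold again.

Since $q<3/2$,

$$\Phi_3(0)+\frac1{\Phi_3(0)}=2+\frac{4(3-q)^2}q>8.$$

By Lemmas 6 and 7, $F^{\rm I}(0)\le\kappa$, where

$$\kappa+\frac1\kappa\le\kappa+\frac r\kappa=q+\frac72+q\sqrt{\frac{10}{q+1}}<8.$$

Thus $\Phi_3(0)/F^{\rm I}(0)\ge\Phi_3(0)/\kappa>1$, and the middle quantity depends only on $q$. This gives the second claim.

For $p=2$, we have $\Phi_3(0)=26+15\sqrt3>51.9$. Also $\kappa<5$, since $\kappa$ is the larger root of $\kappa^2-(4+\sqrt{5/3})\kappa+5/3$. The ratio of the slopes is $20$, so the factor $10.3$ is valid.

*Case (c).* Let $P$ satisfy (11) in APG coordinates. Consider the two vectors $x_\pm$ with $\alpha=\pm57$ and $\zeta_1=\zeta_2=\zeta_3=22$. They have $\omega=123$ and $\omega=9$ respectively, and $P(x_+)=P(x_-)$. By Lemma 5,

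$$P(x_-)\le b(x_-)=\mathbb E(9-22s)^2\le369/v.$$

Since $\mathbb Es\le\frac12$, we have $b(x_+)\ge(123-22\,\mathbb Es)^2\ge112^2$. Evaluating (11) at $x_+$ gives

$$F^{\rm A}(\lambda)\ge\frac v{369}\big(112^2+123^2\lambda\big)\ge v(33.9+41\lambda).$$

On the other hand, apply Lemma 6 with $r=4.75$, and bound the larger root by the sum of the roots. Since $1-1/v\le5/9$,

$$F^{\rm I}(0)\le v\big(5.75+\tfrac{10}9\sqrt{4.75}\big)<8.2\,v.$$

Hence $F^{\rm I}(2\lambda)\le v(8.2+2\lambda)$, and $33.9/8.2>4.1$. □

### E.4 Proof of Theorem 3

Let $(\lambda_n)$ be given by Proposition 2(2) for APG.

*Item 1.* The sequence $(2\lambda_n)$ is admissible. Propositions 2 and 4 give

$$(1+C/\Delta)\,\kappa^\star_{\rm APG}\ge\max_nF_n^{\rm A}(\lambda_n)\ge(1+c)\max_nF_n^{\rm I}(2\lambda_n)\ge\frac{1+c}{1+C/\Delta}\,\kappa^\star_{\rm IPG}.$$

All three assertions follow for $\Delta_0$ large enough, using the factors $4.1$ and $10.3$ where they apply.

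*Item 2.* For real weights, $(\lambda_n)$ is admissible. Let $L$ be the largest value of $v\lambda_n$ over the primitives, each with its own $v$. Then $L\ge\Lambda_K\ge\Lambda-C/\Delta$. Propositions 2 and 4 and (12) give

$$(1+C/\Delta)\,\kappa^\star_{\rm APG}\ge G_pL,\qquad\kappa^\star_{\rm IPG}\le(1+C/\Delta)(C+L).$$

Dividing proves the claim.

*Item 3.* Put

$$d_0=1+\frac{(3-q)(6-q)}q,\qquad d_1=\frac{6-q}q,\qquad\Pi=\frac{\alpha^2}{d_0}+\frac{\zeta_1^2+\zeta_2^2+\zeta_3^2}{d_1}.$$

We check that $\Pi\preceq b$. On the subspace $\zeta_1=\zeta_2=\zeta_3$, let $A_0$ be as in Proposition 3, with $\delta=3$ and $m=V=q$. Then

$$\Pi^{-1}-A_0^{-1}=\frac{3-q}q\begin{pmatrix}3&1\\1&1/3\end{pmatrix}\succeq0.$$

In the full model, the directions with $\alpha=0$ and $\sum_d\zeta_d=0$ are orthogonal to this subspace for both forms, by permutation symmetry. The fourth moments of the uniform law on the sphere are $1/5$ and $1/15$. On these directions, therefore,

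$$b=\frac{2q(q+1)}{15}\|\zeta\|^2\ge\frac{\|\zeta\|^2}{d_1},$$

because $2(q+1)(6-q)\ge15$ on $[\frac12,\frac32]$.

By Cauchy–Schwarz, $\omega^2\le(d_0+3d_1)\Pi$, and $d_0+3d_1=1+(6-q)^2/q=G_pv$. Lemma 3 now gives $F^{\rm A}(\lambda)\le C+G_pv\lambda$ and $F^{\rm I}(\lambda)\ge1+v\lambda$. By Propositions 1 and 2,

$$\frac{\kappa^\star_{\rm APG}}{\kappa^\star_{\rm IPG}}\le(1+C/\Delta)^2\,\frac{C+G_pv\Lambda_K}{1+v\Lambda_K}\le G_p+\frac C\Delta+\frac C{1+\Lambda}.\qquad\square$$
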